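# The Wills functional and the smoothed oracle complexity of DC semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs with a convex objective on a compact convex set, whose constraints all become convex when the same function $\frac12\|By\|^2$ is added. One random affine function of $By$ is added to all right-hand sides, and we count the exactly solved convex subproblems needed to solve the perturbed program globally. The count is governed by the Wills functional $W$ (a weighted sum of intrinsic volumes) of the set in which $By$ varies, measured in units of the noise. A randomized method needs a number of subproblems that is polynomial in $W$, the number of digits of accuracy, and the inverse failure probability. The degree is an absolute constant, and no constraint qualification or condition on the index set is used. Conversely, for every convex body with large $W$, every sufficiently accurate and reliable method needs at least a fixed power of $W$ subproblems. The upper bound extends to all Lipschitz convex control functions if their argument is also randomly translated.

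**Key words.** DC functions, semi-infinite programming, global optimization, smoothed analysis, intrinsic volumes

**AMS subject classifications.** 90C34, 90C26, 90C60, 52A39

## 1. Introduction

Hiriart-Urruty [10] characterized the global minima of a difference of convex (DC) functions $g-h$ by the inclusions $\partial_\varepsilon h(\bar y)\subseteq\partial_\varepsilon g(\bar y)$, $\varepsilon\ge0$. Correa, López, and Pérez-Aros [7] extended this approach to semi-infinite programs whose data become convex after adding a single convex *control function* $h$. Their condition [7, Theorem 5.2] requires multipliers for every approximate subgradient $u$ of $h$. Each such requirement concerns a convex program, namely the one in which $h$ is replaced by an affine minorant with slope $u$. One nonconvex problem is thereby traded for a continuum of convex ones. The algorithmic value of this trade depends on how many of them really have to be solved.

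In the worst case the number is large. Quadratic programming is NP-hard with one negative eigenvalue [16]. Approximation schemes for nonconvexity of rank $n$ use on the order of $\varepsilon^{-n/2}$ convex programs to reach accuracy $\varepsilon$ [23], and a recent bound for cutting-plane methods has the same form [17]. The approximation scheme for quadratic optimization over a simplex is exponential in $1/\varepsilon$ [5]. For semi-infinite programs, adaptive discretization [4] solves nonconvex subproblems, and its quadratically convergent variant [19] needs the reduction ansatz and strong stability.

Smoothed analysis [20] asks whether such difficulties survive a small random perturbation. Beier and Vöcking [3] characterized the binary linear problems that become tractable in this way. Kelner and Nikolova [11] treated quasi-concave minimization over integral polytopes, with a bound exponential in the rank. Smoothed bounds for descent methods appear in [8]. We know of no earlier characterization for global optimization with DC constraints.

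This paper gives one for quadratic control functions. Consider

$$
\begin{aligned}
&\min\ \psi(y)\\
&\ \text{s.t. }\ \varphi_t(y)\le\langle v,By\rangle+b\quad\forall t\in T,\qquad y\in Y,
\end{aligned}\tag{1.1}
$$

where $Y$ is compact and convex, and $\psi$ and all the functions $\varphi_t+\frac12\|B\,\cdot\|^2$ are convex. The linear map $B$ sends $Y$ into a compact convex set $X\subset\mathbb R^n$ containing the origin. The vector $v$ is centered Gaussian with covariance $\sigma^2I$, and $b$ is independent of $v$ and uniform on $[0,\sigma^2]$. The *Wills functional* of $X$ is

$$
W(X):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-d_X^2(u)/2}\,du .
$$

Let $N$ be the number of exactly solved convex subproblems needed to solve every problem of this class globally with accuracy $\varepsilon$. A method may err with probability $\eta$ on any input, and it may give up with probability $\eta$ on a perturbed input (Definitions 3.2 and 3.3). We prove that, for absolute constants $c,C>0$,

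$$
W(X/\sigma)^{c}\ \le\ N\ \le\ \Big(W(X/\sigma)\,\eta^{-1}\log(\sigma^2/\varepsilon)\Big)^{C}.\tag{1.2}
$$

The upper bound holds for $\varepsilon\le\sigma^2/3$ and $\eta\le1/2$. The lower bound holds when $W(X/\sigma)$ exceeds an absolute constant, $\eta\le2^{-16}$, and $\log(\sigma^2/\varepsilon)\ge Cn^3+2\log\log W(X/\sigma)$. It follows that polynomially many convex subproblems suffice *if and only if* $W(X/\sigma)$ is polynomial in $n$.

Neither the dimension of $y$ nor the rank of $B$ appears in (1.2). Fixed rank is one tractable case, but there are others. For weakly convex constraints on the $\ell_1$-ball, whose nonconvexity may have full rank, noise of any fixed relative size reduces the count from exponential to polynomial in the dimension. When $X$ is a Euclidean ball, it does not.

The main step is Lemma 4.2, which bounds the mean of a partition function of the perturbed problem at all temperatures. Its closest relative is the bound on the number of Pareto optima in [2], where one criterion is likewise arbitrary. The connection between the Wills functional, local Gaussian widths, and covering numbers comes from Vitale [24] and Mourtada [14]. The lower bound combines the hidden-bump argument of [15] with a construction adapted to all scales of $X$.

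Section 2 fixes notation, and section 3 describes the model. Section 4 estimates the size of the near-optimal sets. Section 5 proves both bounds in (1.2). Section 6 treats general control functions, DC objectives, and cone constraints, and section 7 discusses the scope of the results.

## 2. Notation

Euclidean spaces carry the norm $\|\cdot\|$, and $\mathbb B(z,r)$ is the closed ball with center $z$ and radius $r$. The letters $c,C$ denote positive absolute constants whose values may change. We write $\Gamma_0(Y)$ for the proper lower semicontinuous convex functions $Y\to\mathbb R\cup\{+\infty\}$, and $f^*$ for the Fenchel conjugate of $f$.

For a nonempty compact convex set $X\subset\mathbb R^n$, the *distance function* and the *projection* are denoted by $d_X$ and $P_X$. The *Asplund function*

$$
A_X(u):=\max_{x\in X}\big(\langle u,x\rangle-\tfrac12\|x\|^2\big)=\tfrac12\big(\|u\|^2-d_X^2(u)\big)
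$$

is convex, and its gradient is $P_X$.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$, and $\gamma_\tau$ is the density of $\tau\xi$. The *Gaussian width* of $X$ is $\omega(X):=\mathbb E\max_{x\in X}\langle\xi,x\rangle$.

We use two classical inequalities [6, Chapter 5]. If $f$ is $r$-Lipschitz and $m>0$, then for either sign

$$
\mathbb P\big[\pm(f(\xi)-\mathbb Ef(\xi))\ge mr\big]\le e^{-m^2/2}.\tag{2.1}
$$

If $f$ is also of class $\mathcal C^1$, then, with all functions evaluated at $\xi$,

$$
\mathbb E[fe^f]-\mathbb E[e^f]\log\mathbb E[e^f]\le\tfrac12\mathbb E\big[\|\nabla f\|^2e^f\big].\tag{2.2}
$$

## 3. Perturbed problems and the Wills functional

Fix $\sigma>0$ and a compact convex set $X\subset\mathbb R^n$ with $0\in X$ and $R:=\max_{x\in X}\|x\|>0$. We consider all data of the following kind.

*Assumption 3.1.*

- $Y$ is a nonempty compact convex subset of some $\mathbb R^d$, and $\psi:Y\to\mathbb R$ is convex and continuous.
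- $B:\mathbb R^d\to\mathbb R^n$ is linear, and $BY\subseteq X$.
- $T$ is any nonempty set, and $\varphi_t+\frac12\|B\,\cdot\|^2\in\Gamma_0(Y)$ for all $t\in T$.

Convex constraints may be included in $Y$, in which case they are not perturbed. Put $\varphi:=\sup_{t\in T}\varphi_t$. Let $\operatorname{val}(v,b)$ be the optimal value of (1.1), equal to $+\infty$ when the problem is infeasible. By compactness, this value is attained when finite, and it is lower semicontinuous in $(v,b)$.

The next notion is a variant of the essential optimality of Tuy [22]. Corollary 5.4 converts it into accuracy in the objective.

**Definition 3.2.** *An $\varepsilon$-solution of* (1.1) *is either a feasible point $y$ with $\psi(y)\le\operatorname{val}(v,b-\varepsilon)$, or the true assertion that $\operatorname{val}(v,b-\varepsilon)=+\infty$.*

A *convex subproblem* is a program

$$
\min\ q(y,s)\quad\text{s.t.}\quad(y,s)\in Q,\qquad\varphi_t(y)+\tfrac12\|By\|^2\le s\quad\forall t\in T,\tag{3.1}
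$$

where $Q\subset Y\times\mathbb R$ is compact and convex, and $q$ is convex and continuous on $Q$. An oracle returns a minimizer or reports infeasibility. A *method* is a randomized algorithm that knows $X,\sigma,Y,\psi,B,v,b$ and accesses the constraints only through this oracle. It ends by giving an answer or by giving up.

**Definition 3.3.** *A method is $(\varepsilon,\eta)$-reliable if the following hold for all data satisfying Assumption* 3.1, *whichever minimizers the oracle selects.*

(i) *For every $(v,b)$, the probability of an answer that is not an $\varepsilon$-solution is at most $\eta$.*

(ii) *If $v=\sigma\xi$ and $b$ is independent of $v$ and uniform on $[0,\sigma^2]$, the probability of giving up is at most $\eta$.*

*We denote by $N(X,\sigma,\varepsilon,\eta)$ the least $N$ such that some $(\varepsilon,\eta)$-reliable method never solves more than $N$ convex subproblems.*

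Dividing $B,X,v$ by $\sigma$ and $\varphi_t,b,\varepsilon$ by $\sigma^2$ reduces everything to $\sigma=1$. We use this normalization in section 4 and in the proofs of Theorems 5.1 and 5.5.

The Wills functional is monotone under inclusion and invariant under translation. Its definition gives

$$
W(X)=\mathbb E\,e^{A_X(\xi)},\qquad W(X/\tau)=\int_{\mathbb R^n}\max_{x\in X}\gamma_\tau(u-x)\,du.\tag{3.2}
$$

The following properties are known.

**Proposition 3.4.**

(i) *For $\lambda\ge0$, $W(\lambda X)=\sum_{k=0}^n(2\pi)^{-k/2}V_k(X)\lambda^k$, where $V_k(X)\ge0$ are the intrinsic volumes and $V_0(X)=1$.*

(ii) *$W(\lambda X)\le W(X)^\lambda$ for $\lambda\ge1$, and $W(\lambda X)\ge W(X)^\lambda$ for $0\le\lambda\le1$.*

(iii) *$\omega(X)-R^2/2\le\log W(X)\le\omega(X)$.*

(iv) *$1+R/\sqrt{2\pi}\le W(X)\le(1+R)^n$.*

*Proof.* Statement (i) is Hadwiger's formula [9]. The function $(u,\lambda)\mapsto d_{\lambda X}^2(u)$ is convex for $\lambda\ge0$, so $\lambda\mapsto\log W(\lambda X)$ is concave by Prékopa's theorem [18]. It vanishes at $0$, which gives (ii). The upper bound in (iii) is McMullen's inequality [13, 24], and the lower bound follows from (3.2) and Jensen's inequality. For (iv), compare $X$ with a segment of length $R$ and with the cube $[-R,R]^n$. ∎

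## 4. The size of the near-optimal sets

In this section $\sigma=1$. For $r>0$, consider the points that improve on the optimal value while violating the constraints by at most $r^2$:

$$
S_r(v,b):=\operatorname{cl}\big\{By:\ y\in Y,\ \psi(y)<\operatorname{val}(v,b),\ \varphi(y)\le\langle v,By\rangle+b+r^2\big\}.
$$

The next theorem shows that this set consists of few clusters, each of small width. The bounds do not deteriorate as $r\downarrow0$.

**Theorem 4.1.** *Suppose that Assumption* 3.1 *holds. Let $0<r\le R$ and $m\ge32$. Let $v$ be standard Gaussian, and let $b$ be independent of $v$ and uniform on an interval $I$ of length one. Outside an event of probability at most $2^{18}W(X)^{514}e^{-m^2/512}$, the following hold.*

(a) *A subset of $S_r(v,b)$ with mutual distances at least $r/4$ has at most $e^{m^2/256}$ points.*

(b) *If $z_0\in X$ and $S\subseteq S_r(v,b)\cap\mathbb B(z_0,r)$ is nonempty, compact, and convex, then $\omega(S)\le2mr$.*

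To prepare the proof, set $K:=512$, $H:=8KR^2$, and

$$
V(u,\beta):=\min\big\{\psi(y):\ y\in Y,\ \varphi(y)+\tfrac K2\|By\|^2\le\langle u,By\rangle+\beta\big\}.
$$

This function is lower semicontinuous. For $\tau>0$, define

$$
Z_\tau(v,b):=\int_{\mathbb R^n}\int_{-H}^{H}\mathbf 1\big\{V(v+Kz,b+s)<\operatorname{val}(v,b)\big\}\,\frac{e^{-s/(K\tau^2)}}{K\tau^2}\,\gamma_\tau(z)\,ds\,dz.\tag{4.1}
$$

**Lemma 4.2.** *In the setting of Theorem* 4.1, *$\mathbb EZ_\tau(v,b)\le(2H+1)W(KX)$ for every $\tau>0$.*

*Proof.* Write the expectation as an integral over $(v,b,z,s)$, and substitute $u=v+Kz$ and $\beta=b+s$. The Jacobian is one, and $\beta\in I+[-H,H]$. Dropping the other restrictions on $s$, we obtain

$$
\mathbb EZ_\tau\le\int_{I+[-H,H]}\int_{\mathbb R^n}\Theta(u,\beta)\,du\,d\beta,
$$

where

$$
\Theta(u,\beta):=\int_{\mathbb R^n}\int_{\mathbb R}\mathbf 1\big\{V(u,\beta)<\operatorname{val}(u-Kz,\beta-s)\big\}\frac{e^{-s/(K\tau^2)}}{K\tau^2}\gamma_\tau(z)\gamma_1(u-Kz)\,ds\,dz.
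$$

Fix $(u,\beta)$. We may suppose that $V(u,\beta)$ is finite, since otherwise $\Theta(u,\beta)=0$. Let it be attained at $y_0$, and put

$$
k(z):=\sup\big\{\langle u-Kz,By\rangle+\beta-\varphi(y):\ y\in Y,\ \psi(y)\le V(u,\beta)\big\}.
$$

The function $k$ is finite and convex, and its subgradients lie in $-KX$. If the indicator in $\Theta$ equals one, no point $y$ in this supremum is feasible for the parameters $(u-Kz,\beta-s)$. Hence $s\ge k(z)$, and integration in $s$ gives

$$
\Theta(u,\beta)\le(2\pi\tau^2)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\frac{k(z)+\frac K2\|z\|^2}{K\tau^2}\Big)\gamma_1(u-Kz)\,dz.
$$

Taking $y=y_0$ in the definition of $k$ shows that

$$
k(z)+\tfrac K2\|z\|^2\ge\tfrac K2\|z-By_0\|^2\ge0.
$$

The left-hand side is strongly convex with modulus $K$. Its minimizer $\bar z$ satisfies $-K\bar z\in\partial k(\bar z)$, so $\bar z\in X$. Since the minimum is nonnegative, we have $k(z)+\frac K2\|z\|^2\ge\frac K2\|z-\bar z\|^2$. With $\lambda:=\sqrt{1+K^2\tau^2}$, it follows that

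$$
\Theta(u,\beta)\le\int_{\mathbb R^n}\gamma_\tau(z-\bar z)\gamma_1(u-Kz)\,dz=\gamma_\lambda(u-K\bar z)\le\max_{x\in KX}\gamma_\lambda(u-x).
$$

By (3.2), the integral of the last expression in $u$ equals $W(KX/\lambda)\le W(KX)$. Integration in $\beta$ completes the proof. ∎

*Proof of Theorem 4.1.* Take $\tau:=r/m$. Lemma 4.2, Proposition 3.4(ii),(iv), and Markov's inequality give

$$
\mathbb P\big[Z_\tau\ge\tfrac14e^{m^2/512}\big]\le4(16KR^2+1)W(X)^{512}e^{-m^2/512}\le2^{18}W(X)^{514}e^{-m^2/512}.
$$

It therefore suffices to show that $Z_\tau\ge\frac14e^{m^2/512}$ whenever (a) or (b) fails. Denote by $\mathcal I(z)$ the inner integral in (4.1), including the factor $\gamma_\tau(z)$. We proceed in three claims.

*Claim 1.* If $x\in S_r(v,b)$ and $|\langle z-x,x\rangle|\le6R^2$, then

$$
\mathcal I(z)\ge\tfrac12e^{-m^2/512}\gamma_\tau(z-x).
$$

Put $s_0:=r^2+\frac K2\|x\|^2-K\langle z,x\rangle$, and let $s>s_0$. Take $y$ as in the definition of $S_r(v,b)$, with $By$ sufficiently close to $x$. Then $y$ is feasible in the problem defining $V(v+Kz,b+s)$, so the indicator in (4.1) equals one. Also $|s_0|\le R^2+\frac{13}2KR^2$, so $(s_0,s_0+K\tau^2)\subset[-H,H]$. Integration over this interval yields

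$$
\mathcal I(z)\ge(1-e^{-1})e^{-s_0/(K\tau^2)}\gamma_\tau(z)=(1-e^{-1})e^{-m^2/K}\gamma_\tau(z-x).
$$

*Claim 2.* If (a) fails, then $Z_\tau\ge\frac14e^{m^2/512}$.

Choose $p:=\lfloor e^{m^2/256}\rfloor+1$ points $x_i\in S_r(v,b)$ with mutual distances at least $r/4$. Let $D_i$ consist of the points $z$ that are strictly closer to $x_i$ than to every other $x_j$ and satisfy $|\langle z-x_i,x_i\rangle|\le2R^2$. By (2.1) and Chebyshev's inequality,

$$
\mathbb P[x_i+\tau\xi\notin D_i]\le(p-1)e^{-m^2/128}+\tfrac14\le\tfrac12.
$$

The sets $D_i$ are disjoint. Claim 1 thus gives $Z_\tau\ge\frac p4e^{-m^2/512}\ge\frac14e^{m^2/512}$.

*Claim 3.* If (b) fails, then $Z_\tau\ge\frac14e^{m^2/512}$.

After contracting $S$ toward one of its points, we may assume that $\omega(S)=2mr$. The function $\mu(\xi):=\max_{x\in S}\langle\xi,x-z_0\rangle$ is $r$-Lipschitz with mean $2mr$. By (2.1) and Chebyshev's inequality, with probability at least $1/2$,

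$$
mr\le\mu(\xi)\le3mr\qquad\text{and}\qquad\tau|\langle\xi,z_0\rangle|\le2R^2.
$$

For such $\xi$, put $z=z_0+\tau\xi$, and let $x\in S$ attain the maximum. Then

$$
|\langle z-x,x\rangle|=\big|\langle z_0-x,x\rangle+\tau\langle\xi,z_0\rangle+\tau\mu(\xi)\big|\le6R^2
$$

and

$$
\frac{\gamma_\tau(z-x)}{\gamma_\tau(z-z_0)}=\exp\Big(\frac{\mu(\xi)}\tau-\frac{\|x-z_0\|^2}{2\tau^2}\Big)\ge e^{m^2/2}.
$$

Claim 1 gives $Z_\tau\ge\frac14e^{m^2/2-m^2/512}$, which proves the claim and the theorem. ∎

## 5. Semi-infinite programming

We prove the two inequalities in (1.2) separately.

### 5.1. The upper bound

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $X$ and $\sigma$ as in section* 3, *$0<\varepsilon\le\sigma^2/3$, and $0<\eta\le1/2$,*

$$
N(X,\sigma,\varepsilon,\eta)\le\Big(W(X/\sigma)\,\eta^{-1}\log(\sigma^2/\varepsilon)\Big)^C.
$$

The method is a branch-and-bound scheme. Subdividing a ball would create exponentially many pieces, so it branches by projecting random points onto the convex set that survives the bounding step.

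Let $\sigma=1$, $r_j:=2^{-j}R$, and $\delta_j:=r_j^2/2$. Let $J\ge0$ be the first index with $\delta_J\le\varepsilon$. Define $m>0$ and $M$ by

$$
e^{m^2/512}=2^{19}(J+1)^2W(X)^{514}/\eta,\qquad M:=\big\lceil4m^2e^{(128m)^2}\big\rceil.\tag{5.1}
$$

In particular, $m\ge32$. For $z\in\mathbb R^n$, the function

$$
\chi_z(y):=\varphi(y)-\langle v,By\rangle-b+\tfrac12\|By-z\|^2
$$

is convex and lower semicontinuous. Every $y\in Y$ with $\chi_z(y)\le0$ is feasible for (1.1).

**Algorithm 5.2.** Start with the set of centers $\mathcal Z_0=\{0\}$ and with $U=+\infty$. At stage $j=0,\dots,J$, write $r=r_j$ and do the following.

1. For each $z\in\mathcal Z_j$, minimize $\psi$ over $\{y\in Y:\chi_z(y)\le0\}$. Let $U$ be the smallest value found in this step at any stage so far. If $j=J$, stop and return the corresponding point or, if $U=+\infty$, assert that $\operatorname{val}(v,b-\varepsilon)=+\infty$.

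2. For each $z\in\mathcal Z_j$, minimize $\psi$ over
$$C_z:=\{y\in Y:\ \chi_z(y)\le\delta_j,\ \|By-z\|\le r\}.$$
Discard $z$ if $C_z$ is empty or the minimum is at least $U$. Otherwise put $S^z:=\{By:y\in C_z,\ \psi(y)\le U\}$.

3. For each remaining $z$, draw a new $\xi$. Give up if $\max_{x\in S^z}\langle\xi,x-z\rangle>3mr$.

4. For each remaining $z$, compute $P_{S^z}\big(z+\frac r{128m}\xi\big)$ for $M$ new independent copies of $\xi$. From all these points, greedily select a maximal subset $\mathcal Z_{j+1}$ with mutual distances at least $r/4$. Give up if $|\mathcal Z_{j+1}|>e^{m^2/256}$.

Every optimization problem here has the form (3.1), with $s$ equal to an affine function of $y$ on $Q$. The analysis of step 4 uses a Gaussian shift, as in the standard proof of the dual Sudakov inequality [12, section 3.3].

**Lemma 5.3.** *Let $S\subseteq\mathbb B(z,r)$ be compact and convex with $\omega(S)\le4mr$. Let $x\in S$ and $\tau=r/(128m)$. Then*

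$$
\mathbb P\big[\|P_S(z+\tau\xi)-x\|\le r/4\big]\ge\tfrac14e^{-(128m)^2}.
$$

*Proof.* The point $p=P_S(x+\tau\xi)$ satisfies $\|p-x\|^2\le\tau\langle\xi,p-x\rangle$. Thus $\mathbb E\|p-x\|^2\le\tau\omega(S)\le r^2/32$. Let $E:=\{u:\|P_S(u)-x\|\le r/4\}$. The inequalities of Markov and Cauchy–Schwarz give

$$
\tfrac14\le\Big(\int_E\gamma_\tau(u-x)\,du\Big)^2\le e^{\|x-z\|^2/\tau^2}\int_E\gamma_\tau(u-z)\,du.
$$

Since $\|x-z\|\le r$, the result follows. ∎

*Proof of Theorem 5.1.* Algorithm 5.2 solves at most $(J+1)e^{m^2/256}(M+3)$ subproblems. Proposition 3.4(iv) gives $J+1\le C\log(W(X)/\varepsilon)$, so (5.1) yields the asserted count. It remains to prove reliability.

Let $\mathcal A$ be the event that, at every stage $i$ that is reached, $U\le\operatorname{val}(v,b-\delta_i)$ after step 1.

*Claim 1.* For every $(v,b)$, the event $\mathcal A$ fails with probability at most $J^2e^{-m^2/2}\le\eta/4$.

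Fix $i\le J$ such that $\operatorname{val}(v,b-\delta_i)$ is finite, and let $y_i$ attain this value. Say that $y_i$ is *tracked* at stage $j$ if, at the start of that stage, either $U\le\psi(y_i)$ or $By_i\in\mathbb B(z,r_j)$ for some $z\in\mathcal Z_j$. It is tracked at stage $0$.

Suppose that $y_i$ is tracked at a stage $j<i$ and that $U>\psi(y_i)$ after step 1. Take a center $z$ as above. Then $y_i\in C_z$, so $z$ is not discarded and $By_i\in S^z$. Conditionally on the past, there are two cases.

- If $\omega(S^z)>4mr_j$, the test in step 3 is passed with probability at most $e^{-m^2/2}$, by (2.1).
- If $\omega(S^z)\le4mr_j$, Lemma 5.3 shows that some projection in step 4 lies within $r_j/4$ of $By_i$, except with probability at most $e^{-m^2}$. Some new center then lies within $r_j/2=r_{j+1}$ of $By_i$.

In both cases, the probability of reaching stage $j+1$ with $y_i$ no longer tracked is at most $e^{-m^2/2}$.

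If $y_i$ is tracked at stage $i$, then either $U\le\psi(y_i)$ already, or $\chi_z(y_i)\le-\delta_i+r_i^2/2=0$ for some center $z$. Hence $U\le\psi(y_i)$ after step 1. A union bound over the pairs $j<i\le J$ proves the claim.

Since $\delta_J\le\varepsilon$, any answer given on $\mathcal A$ is an $\varepsilon$-solution. This proves (i) in Definition 3.3.

*Claim 2.* On $\mathcal A$, every set $S^z$ formed at stage $j$ is contained in $S_{r_j}(v,b-\delta_j)$.

If $y\in C_z$ and $\psi(y)<U$, then $\psi(y)<\operatorname{val}(v,b-\delta_j)$ and

$$
\varphi(y)\le\langle v,By\rangle+(b-\delta_j)+r_j^2.
$$

Such a point exists because $z$ was not discarded. By convexity, every point of $C_z$ with $\psi\le U$ is a limit of such points. This proves the claim.

Now let $(v,b)$ be random. Apply Theorem 4.1 to $S_{r_j}(v,b-\delta_j)$ for each $j<J$. By (5.1), all its conclusions hold except with probability at most $\eta/2$. When they hold and $\mathcal A$ occurs, Claim 2 shows that the algorithm does not give up in step 4. It also shows that every set tested in step 3 has width at most $2mr_j$. By (2.1), the probability that some test fails on a set of such width is at most $Je^{m^2/256}e^{-m^2/2}\le\eta/4$. The total probability of giving up is therefore at most $\eta$. ∎

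**Corollary 5.4.** *Suppose that Assumption* 3.1 *holds and that $(v,b)$ is distributed as in Definition* 3.3(ii). *Let $\Omega:=\max_Y\psi-\min_Y\psi$, $\alpha>0$, and $0<\eta\le1/3$. With probability at least $1-3\eta$, using at most*

$$
\big(W(X/\sigma)\,\eta^{-1}\log(3+\Omega/\alpha)\big)^C
$$

*convex subproblems, one either finds a feasible point of* (1.1) *whose value is within $\alpha$ of the global minimum or correctly declares* (1.1) *infeasible.*

*Proof.* Apply Theorem 5.1 with $\varepsilon=\eta\sigma^2/(1+\Omega/\alpha)$. For fixed $v$, the function $f(b):=\min\{\operatorname{val}(v,b),\max_Y\psi+\alpha\}$ is nonincreasing, so

$$
\int_{\mathbb R}\big(f(b-\varepsilon)-f(b)\big)\,db\le\varepsilon(\Omega+\alpha).
$$

Hence $f(b-\varepsilon)-f(b)<\alpha$ with probability at least $1-\eta$. In that event, $\operatorname{val}(v,b)$ and $\operatorname{val}(v,b-\varepsilon)$ are both infinite or differ by less than $\alpha$. ∎

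### 5.2. The lower bound

We now show that the dependence on the Wills functional is unavoidable for each individual set $X$.

**Theorem 5.5.** *There are absolute constants $c,C,W_0>0$ with the following property. Let $X\subset\mathbb R^n$ and $\sigma$ be as in section* 3, *and suppose that $W:=W(X/\sigma)\ge W_0$. If $0<\eta\le2^{-16}$ and $0<\varepsilon\le\sigma^2e^{-Cn^3}(\log W)^{-2}$, then*

$$
N(X,\sigma,\varepsilon,\eta)\ge W^c.
$$

We first recall the structure of the projection onto a polytope $\Delta$. The sums of the nonempty faces of $\Delta$ with their normal cones are full-dimensional polyhedra, which we call *cells*. They cover $\mathbb R^n$ and have disjoint interiors. On each cell, $P_\Delta$ is affine and its linear part is an orthogonal projection. We denote the rank of this projection by $\operatorname{rk}_\Delta(u)$, for $u$ interior to the cell. Thus $\operatorname{rk}_\Delta=\operatorname{div}P_\Delta$ almost everywhere.

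**Lemma 5.6.** *For every polytope $\Delta$ and every $\tau>0$, there is $p\in\Delta$ such that*

$$
\log W\big(\Delta/(\sqrt2\,\tau)\big)-\log W\big(\Delta/(2\tau)\big)\le\mathbb E\operatorname{rk}_\Delta(p+\tau\xi).
$$

*Proof.* By scaling, we may take $\tau=1/\sqrt2$. From (3.2) and the identity

$$
\gamma_1(z-u)\gamma_1(u-x)=\gamma_{\sqrt2}(z-x)\,\gamma_\tau\big(u-\tfrac{z+x}2\big)
$$

we obtain

$$
W(\Delta)=\iint\max_{x\in\Delta}\gamma_{\sqrt2}(z-x)\,\gamma_\tau\big(u-\tfrac{z+x}2\big)\,du\,dz.
$$

Fix $z$ and put $p=P_\Delta(z)$. For $x\in\Delta$ we have $\gamma_{\sqrt2}(z-x)\le\gamma_{\sqrt2}(z-p)e^{-\|x-p\|^2/4}$. Substituting $u=(z+p)/2+\tau\xi$, we see that the integral in $u$ is at most

$$
\gamma_{\sqrt2}(z-p)\,\mathbb Ee^{\Phi_p(\xi)},\qquad\text{where }\Phi_p(\xi):=A_{\Delta-p}(\tau\xi).
$$

Integration in $z$ gives $W(\Delta)\le W(\Delta/\sqrt2)\max_{p\in\Delta}\mathbb Ee^{\Phi_p(\xi)}$.

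Let $p$ attain this maximum, and write $\Phi=\Phi_p$. Put $x':=P_{\Delta-p}(\tau\xi)$, so that $\nabla\Phi(\xi)=\tau x'$. Since $0\in\Delta-p$, we have $\langle\tau\xi,x'\rangle\ge\|x'\|^2$. Therefore

$$
\Phi(\xi)\ge\tfrac12\|x'\|^2=\|\nabla\Phi(\xi)\|^2.
$$

We now use Herbst's argument, as in [1]. For $\Lambda(s):=\log\mathbb Ee^{s\Phi(\xi)}$ and $s>0$, inequality (2.2) gives $s\Lambda'-\Lambda\le\frac12s^2\Lambda'$. Thus $(\frac1s-\frac12)\Lambda(s)$ is nonincreasing, and $\Lambda(1)\le2\,\mathbb E\Phi(\xi)$.

Finally, $\Phi$ is convex and $\Phi(0)=0$, so Gaussian integration by parts yields

$$
2\,\mathbb E\Phi(\xi)\le2\,\mathbb E\langle\xi,\nabla\Phi(\xi)\rangle=\mathbb E\operatorname{rk}_\Delta(p+\tau\xi).\qquad∎
$$

*Proof of Theorem 5.5.* Let $\sigma=1$ and $\ell:=\log W$, where $\ell$ exceeds a large absolute constant. We divide the proof into three claims.

*Claim 1.* There is a polytope $\Delta\subseteq X$ that contains a translate of $X/2$ and has at most $\nu:=(4n+1)^{n(n+1)}$ nonempty faces.

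Work in the affine hull of $X$. By John's theorem, we can choose affine coordinates in which $\mathbb B(0,1)\subseteq X\subseteq\mathbb B(0,n)$. Let $\Delta$ be the convex hull of a maximal $\frac12$-separated subset of $X$. This subset has at most $(4n+1)^n$ points. Moreover $X\subseteq\Delta+\frac12X$, so $\frac12X\subseteq\Delta$ in these coordinates. Each face is determined by at most $n+1$ vertices, and the claim follows.

Set $J:=\lceil2\log_2W\rceil$ and $\tau_j:=2^{j/2}$ for $11\le j\le J$. Let $p_j$ be given by Lemma 5.6 with $\tau=\tau_j$, and define

$$
F(v):=\sum_{j=11}^J\frac{2^{-j/4}}{\tau_j}A_\Delta(p_j+\tau_jv),\qquad D(v):=\sum_{j=11}^J\operatorname{rk}_\Delta(p_j+\tau_jv).
$$

The function $F$ is convex and piecewise quadratic. Since $\sum_{j\ge11}2^{-j/4}<1$ and $0\in X$, its gradient takes values in $X$. Put $\theta:=2^{-14}/(J\nu^2)$.

*Claim 2.* There are $L>0$ and a set $\mathcal G$ of Gaussian measure at least $2^{-13}$ such that, for each $v\in\mathcal G$:

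- $|F(v)|\le L-3$, and $F$ is quadratic on $\mathbb B(v,\theta)$;
- $\nabla^2F(v)$ has eigenvalues $\lambda_1,\dots,\lambda_k\ge4$ with $\prod_{i\le k}(\lambda_i/4)\ge2^{\ell/1024}$.

For almost every $v$ we have $\nabla^2F(v)=\sum_j2^{j/4}\Pi_j$, where $\Pi_j$ is an orthogonal projection of rank $\operatorname{rk}_\Delta(p_j+\tau_jv)$. Order the eigenvalues $\lambda_i$ decreasingly. Let $n_i$ count the indices $j$ with $\operatorname{rank}\Pi_j\ge i$, and let $k$ count the indices $i$ with $n_i\ge1$.

For $i\le k$, some $j\ge10+n_i$ has $\operatorname{rank}\Pi_j\ge i$. The min-max principle gives $\lambda_i\ge2^{j/4}\ge4\cdot2^{n_i/4}$. Since $\sum_in_i=D(v)$,

$$
\prod_{i\le k}(\lambda_i/4)\ge2^{D(v)/4}.\tag{5.2}
$$

The inequalities of Lemma 5.6 telescope. Together with Claim 1 and Proposition 3.4(i),(ii), they give

$$
\mathbb ED(\xi)\ge\log W(X/128)-\log W(X/W)\ge\ell/128-1.
$$

On the other hand, $v\mapsto v+\nabla F(v)$ is injective and piecewise affine. By (5.2), a change of variables, and (3.2),

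$$
\mathbb E\,2^{D(\xi)/4}\le\int\gamma_1(v)\det\big(I+\nabla^2F(v)\big)\,dv\le\int\max_{x\in X}\gamma_1(u-x)\,du=W.
$$

Hence $\mathbb E\max\{D-8\ell,0\}\le\int_{8\ell}^\infty W2^{-s/4}\,ds\le6$. Consequently,

$$
\ell/128-1\le\ell/256+8\ell\,\mathbb P[D\ge\ell/256]+6,
$$

and $\mathbb P[D\ge\ell/256]\ge2^{-12}$ for large $\ell$.

Any two cells of $\Delta$ are separated by a hyperplane, so the boundaries of all cells lie in at most $\nu^2$ hyperplanes. A Gaussian slab of half-width $\theta$ has measure at most $\theta$. Thus $F$ is quadratic on $\mathbb B(\xi,\theta)$ except with probability at most $J\nu^2\theta=2^{-14}$. Choosing $L$ with $\mathbb P[|F(\xi)|>L-3]\le2^{-14}$ completes the proof of the claim.

We next construct the hard instances. Let $y=(x,a)\in Y:=X\times[-L,L]$, $By:=x$, and $\psi(y):=a$. To each $g\in\Gamma_0(\mathbb R^n)$ we associate the constraints

$$
\varphi_t(x,a):=t(x)-\tfrac12\|x\|^2-a,
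$$

where $t$ ranges over the affine minorants of $g$. They satisfy Assumption 3.1. The *base instance* corresponds to $g_0:=F^*+\frac12\|\cdot\|^2$, whose domain lies in $X$. For $x_0\in X$, the *modified instance* corresponds to

$$
g_{x_0}(x):=g_0(x)-\tfrac12\max\{2\theta-\|x-x_0\|,0\}^2.
$$

This function is convex. Indeed, $s\mapsto s^2-\max\{2\theta-s,0\}^2$ is convex and increasing on $[0,\infty)$, and $\|x\|^2-\|x-x_0\|^2$ is affine. Moreover, $g_{x_0}=g_0$ outside $\mathbb B(x_0,2\theta)$.

For a suitable $C$, our hypothesis on $\varepsilon$ implies $\varepsilon\le\theta^2$. Consider an $(\varepsilon,\eta)$-reliable method that solves at most $N$ subproblems.

*Claim 3.* For $v\in\mathcal G$ and $b\in[0,1]$, the method returns an $\varepsilon$-solution of the base instance with probability at most $\eta+N2^{-\ell/2048}$.

The optimal value of the base instance is $a^*:=-F(v)-b$. Replacing $b$ by $b-\varepsilon$ keeps it feasible. Thus every $\varepsilon$-solution is a point $(x,a)$ with $a\ge a^*$.

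Let $e_1,\dots,e_k$ be orthonormal eigenvectors for the eigenvalues in Claim 2. Choose $x_0$ uniformly in the ellipsoid

$$
\mathcal E:=\Big\{\nabla F(v)+\sum_{i\le k}s_ie_i:\ \sum_{i\le k}s_i^2/\lambda_i\le\theta^2\Big\}.
$$

We have $x_0=\nabla F(v+e)$, where $e=\sum_i(s_i/\lambda_i)e_i$ satisfies $\|e\|\le\theta$. Therefore $x_0\in X$, and

$$
F^*(x_0)-\langle v,x_0\rangle+F(v)=\tfrac12\langle\nabla^2F(v)e,e\rangle\le\theta^2/2.
$$

It follows that the modified instance satisfies

$$
\operatorname{val}(v,b-\varepsilon)\le a^*+\theta^2/2-2\theta^2+\varepsilon<a^*.
$$

No answer is therefore correct for both instances.

Run the method on the base instance, and attach a *witness* to each subproblem with $Q\ne\emptyset$. If the subproblem is feasible, the witness is the minimizer returned. Otherwise it is a point of the closed convex set

$$
E_0:=\{(x,a,s)\in Y\times\mathbb R:\ g_0(x)-a\le s\}
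$$

nearest to $Q$.

Suppose that the $x$-component of the witness lies outside $\mathbb B(x_0,2\theta)$. Then $E_0$ coincides near the witness with the corresponding set for $g_{x_0}$. Local minimizers of convex problems are global. Applied to $q$ in the first case and to $d_Q$ in the second, this shows that the oracle's answer is valid for the modified instance as well. We let the oracle for that instance repeat the base answer whenever it is valid.

The base run is independent of $x_0$. By comparing $k$-dimensional volumes, any given point lies within $2\theta$ of $x_0$ with probability at most

$$
\prod_{i\le k}\frac2{\sqrt{\lambda_i}}\le2^{-\ell/2048}.
$$

The two runs, with the same internal randomness, thus agree except with probability at most $N2^{-\ell/2048}$. Definition 3.3(i), applied to each modified instance, proves the claim.

For random $(v,b)$, the method solves the base instance with probability at least $1-2\eta$. Claims 2 and 3 give

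$$
2\eta\ge2^{-13}\big(1-\eta-N2^{-\ell/2048}\big).
$$

Since $\eta\le2^{-16}$, we conclude that $N\ge2^{\ell/2048-1}\ge W^c$. ∎

**Corollary 5.7.** *For each $n$, let $\sigma_n>0$ and let $X_n\subset\mathbb R^n$ be a compact convex set with $0\in X_n\ne\{0\}$. The following are equivalent.*

(i) *For $\varepsilon\le\sigma_n^2/3$ and $\eta\le1/2$, the number $N(X_n,\sigma_n,\varepsilon,\eta)$ is bounded by a polynomial in $n$, $1/\eta$, and $\log(\sigma_n^2/\varepsilon)$.*

(ii) *$W(X_n/\sigma_n)$ is bounded by a polynomial in $n$.*

*Proof.* Theorem 5.1 shows that (ii) implies (i). Conversely, put $W_n:=W(X_n/\sigma_n)$ and suppose that $W_n\ge W_0$. Take the largest $\varepsilon$ and $\eta$ allowed in Theorem 5.5. Then (i) bounds $W_n^c$ by a polynomial in $n$ and $\log\log W_n$, which implies (ii). ∎

*Remark 5.8.* The perturbation cannot be omitted. Suppose that $X$ contains $p$ points with mutual distances greater than $4\sqrt\varepsilon$. Repeat the argument of Claim 3 with $v=0$, $b=0$, $\theta=\sqrt\varepsilon$, and $F^*$ equal to the indicator function of $X$, choosing $x_0$ among these points. It shows that a method that solves every unperturbed instance with probability at least $2/3$ needs at least $p/3$ subproblems.

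*Example 5.9.* We evaluate the criterion in three cases.

(a) *Low rank.* Proposition 3.4(iv) gives $W(X/\sigma)\le(1+R/\sigma)^n$. For fixed $n$, the number of subproblems is polynomial in $R/\sigma$, $1/\eta$, and $\log(\sigma^2/\varepsilon)$, whatever the number of variables and constraints.

(b) *Full rank on the $\ell_1$-ball.* Suppose that $Y\subset\mathbb R^n$ lies in the unit $\ell_1$-ball and that all $\varphi_t+\frac\rho2\|\cdot\|^2$ belong to $\Gamma_0(Y)$. Take $B=\sqrt\rho\,I$, and let $X$ be the $\ell_1$-ball of radius $\sqrt\rho$. Then $\omega(X)\le\sqrt{2\rho\log2n}$.

For $0<\kappa\le1$, choose $\sigma=\kappa\sqrt{\rho/(2\log2n)}$. The perturbation changes the constraints by at most $2\kappa\rho$ in expected supremum norm on $Y$. Proposition 3.4(iii) gives

$$
W(X/\sigma)\le(2n)^{2/\kappa}.
$$

The count is thus polynomial in $n$ for every fixed $\kappa$. Without perturbation, Remark 5.8 gives at least $2^n/3$ subproblems for this $X$ already at $\varepsilon=\rho/(64n)$, because $X$ contains a Euclidean ball of radius $\sqrt{\rho/n}$.

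(c) *The Euclidean ball.* If $X/\sigma=\mathbb B(0,\lambda)$ and $\lambda\le\sqrt n/2$, Proposition 3.4(iii) gives

$$
\lambda\sqrt n/4\le\log W(X/\sigma)\le\lambda\sqrt n.
$$

By monotonicity, the class is tractable in the sense of Corollary 5.7 exactly when $\lambda=O(n^{-1/2}\log n)$.

## 6. General control functions and related problems

We turn to control functions that need not be quadratic or differentiable. Let $h:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, so that $G:=\operatorname{cl}\operatorname{dom}h^*$ is compact and convex. Consider

$$
\begin{aligned}
&\min\ \psi(y)\\
&\ \text{s.t. }\ g_t(y)-h(By+\sigma_1\xi_1)\le\sigma_2\langle\xi_2,By\rangle+b\quad\forall t\in T,\qquad y\in Y.
\end{aligned}\tag{6.1}
$$

Here $\sigma_1,\sigma_2>0$, the vectors $\xi_1,\xi_2$ are standard Gaussian, $b$ is uniform on $[0,\sigma_1\sigma_2]$, and all three are independent. As before, $\varepsilon$-solutions are defined by comparison with the problem in which $b$ is replaced by $b-\varepsilon$.

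**Theorem 6.1.** *Let $Y$ and $\psi$ be as in Assumption* 3.1, *let $B$ be linear, and let $g_t\in\Gamma_0(Y)$ for all $t\in T$. Let $X_0\neq\{0\}$ be a compact convex set containing the origin and $\sigma_1^{-1}BY+\sigma_2^{-1}G$. For $0<\varepsilon\le\sigma_1\sigma_2/3$ and $0<\eta\le1/2$, there is a randomized method for* (6.1) *that solves at most*

$$
\big(W(X_0)\,\eta^{-1}\log(\sigma_1\sigma_2/\varepsilon)\big)^C
$$

*convex programs over $Y\times G$. For every perturbation it errs with probability at most $\eta$, and for the random perturbation it gives up with probability at most $\eta$.*

*Proof.* We introduce a slope variable, as in Toland duality [21]. A point $y\in Y$ is feasible for (6.1) if and only if there is $u\in G$ such that

$$
g_t(y)+h^*(u)-\langle u,By\rangle\le\sigma_1\langle\xi_1,u\rangle+\sigma_2\langle\xi_2,By\rangle+b\quad\forall t\in T.\tag{6.2}
$$

Sufficiency is Fenchel's inequality. For necessity, take $u\in\partial h(By+\sigma_1\xi_1)$. One $u$ serves all $t$ because the control function is common.

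Put $\sigma:=\sqrt{\sigma_1\sigma_2}$ and $\xi_\pm:=(\xi_1\pm\xi_2)/2$. Define

$$
\tilde B(y,u):=\frac{\sigma_1u+\sigma_2By}{\sqrt2\,\sigma},\qquad v:=\sqrt2\,\sigma\,\xi_+,
$$

$$
\tilde\varphi_t(y,u):=g_t(y)+h^*(u)-\langle u,By\rangle-\langle\xi_-,\sigma_1u-\sigma_2By\rangle.
$$

Then (6.2) reads $\tilde\varphi_t(y,u)\le\langle v,\tilde B(y,u)\rangle+b$. The Gaussian vector $v$ has covariance $\sigma^2I$ and is independent of $\xi_-$. Moreover,

$$
\tfrac12\|\tilde B(y,u)\|^2-\langle u,By\rangle=\frac{\|\sigma_1u-\sigma_2By\|^2}{4\sigma^2}
$$

is convex, and $\tilde B(Y\times G)\subseteq\sigma X_0$. For each fixed $\xi_-$, Assumption 3.1 therefore holds on $Y\times G$ with $X=\sigma X_0$. Apply Theorem 5.1 conditionally on $\xi_-$. ∎

In particular, if $h$ is $L$-Lipschitz and $BY\subseteq\mathbb B(0,R)$, one can take $X_0$ with $W(X_0)\le(1+R/\sigma_1+L/\sigma_2)^n$.

*Remark 6.2* (DC objectives). Suppose that $\psi_0$ is continuous on $Y$ and that $\psi_0+\frac12\|B\,\cdot\|^2$ is convex. Minimize a new variable $a$, and add the constraint $\psi_0(y)-a\le\langle v,By\rangle+b$. The variable $a$ can be confined to a compact interval whose endpoints are inactive with probability as close to one as desired. The length of this interval does not enter Theorem 5.1. The theorem thus applies to the objective $\psi_0(y)-\langle v,By\rangle$.

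*Remark 6.3* (cone constraints). Let $\mathcal K$ be a proper closed convex cone in a Euclidean space, and let $e\in\operatorname{int}\mathcal K$. Put $T:=\{t\in\mathcal K^\circ:\langle t,e\rangle=-1\}$, where $\mathcal K^\circ$ is the polar cone. For a mapping $F$, the constraint

$$
F(y)+(\langle v,By\rangle+b)\,e\in\mathcal K
$$

has the form (1.1) with $\varphi_t=\langle t,F\rangle$. Theorem 5.1 applies whenever these functions satisfy Assumption 3.1, and its bound does not depend on the dimension of $\mathcal K$.

## 7. Concluding remarks

The global optimality conditions of [7] involve one convex program for each slope of the control function. For quadratic control functions and randomly perturbed right-hand sides, Theorems 5.1 and 5.5 determine, up to polynomial factors, how many convex programs are needed at high accuracy. The deciding quantity is the Wills functional, and low rank is only one of the ways in which it can be small.

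The results have three limitations. First, they count exactly solved convex subproblems and make no assertion about bit complexity. Second, the absolute constants are large, and Algorithm 5.2 is not proposed as a practical method in its present form. Third, for nonquadratic control functions we have only an upper bound, and it uses a random translation in addition to the affine perturbation. It would be interesting to find the best exponents in (1.2) and a matching lower bound for each individual control function.
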